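# A SHORT CONVERGENCE PROOF FOR THE GENERALIZED PROXIMAL ITERATIVELY REWEIGHTED ℓ₁ ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Kang's convergence theorem for the generalized proximal iteratively reweighted ℓ₁ algorithm: if the coercive objective has the Kurdyka–Łojasiewicz property at a cluster point, then the iterates have finite length and converge to a critical point. We work under the hypotheses of the original proof. These include a step size condition and a tangent majorization of the outer function, which holds when that function is concave. One inequality between function values shows that each step is, up to a constant factor, a shortest step to the sublevel set that it reaches. No relative error condition, abstract convergence theorem or concavity of the desingularizing function is needed.

*2020 Mathematics Subject Classification:* 65K10, 90C26.

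*Key words and phrases:* co-coercive operator, iteratively reweighted ℓ₁ algorithm, Kurdyka–Łojasiewicz inequality, sublevel set.

## 1. Introduction

This note concerns the minimization problem

$$\min_{x\in\mathbb R^n} F(x):=f_1(x)+f_2(x)+h(g(x)) \tag{1.1}$$

under the following assumptions, taken from Kang [8].

- **(A1)** $f_1:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f_1$ is co-coercive with a matrix $L$. The function $f_2:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous (l.s.c.) and convex.
- **(A2)** The coordinates of $g:\mathbb R^n\to\mathbb R^m$ are convex. On the image of $g$, the function $h$ is continuously differentiable, $\nabla h$ is locally Lipschitz, and $h$ is coordinatewise nondecreasing in the sense that $\nabla h\ge0$.
- **(A3)** $F$ is coercive.

Reweighted $\ell_1$ minimization [5] was developed for composite problems of this type by Ochs et al. [10], and a linearized version was given in [13]. A related variable metric method appears in [11]. Kang [8] introduced the variant GPL-IRL1, whose proximal term is defined by a matrix $\bar L$. The main result there, [8, Theorem 3.5], gives finite length and convergence to a critical point when $F$ has the Kurdyka–Łojasiewicz (KL) property at a cluster point. Its proof also uses that $2\bar L-L$ is positive definite and that the tangents of $h$ at the iterates majorize $h$. We record these conditions as (A4) and (A5) below. The theorem is false if either is omitted.

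The proof in [8] verifies sufficient decrease, a relative error bound and a continuity condition, and then applies the theorem of Attouch, Bolte and Svaiter [1]. It imports subdifferential sum and chain rules from [10] and the continuity argument from [13]. Lewis and Tian [9] condensed the general theory by replacing subgradients with slopes. Their convergence theorem still needs counterparts of the three conditions, together with a concave desingularizing function and a recursion linking consecutive steps. The recent framework [12] relaxes the relative error bound to approximate subgradients, again with a concave desingularizing function.

Under (A1)–(A5), we replace all three conditions by one inequality:

$$F(x^{k+1})+a\|x^{k+1}-x^k\|^2\le F(y)+b\|y-x^k\|^2\qquad\text{for all }y\in\mathbb R^n. \tag{1.2}$$

It says in particular that $F>F(x^{k+1})$ on a ball around $x^k$ whose radius is proportional to the step. The KL inequality bounds the radius of such a ball by a difference that telescopes, and this proves the theorem.

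The closest earlier argument is that of Bolte, Daniilidis, Ley and Mazet [4, Section 3.4]. They treat the exact proximal point method, whose steps are projections onto sublevel sets, by means of an error bound from [2]. Inequalities like (1.2) are also known. Zhu and Deng [14, Lemma 2.1] use one to study linear convergence of Bregman proximal gradient methods, and comparison with a Taylor-like model is the theme of [7]. Our contribution is the observation that (1.2) carries the projection argument over to the linearized, reweighted method, so that no subgradient of $F$ at an iterate has to be found.

Section 2 fixes the definitions and Section 3 contains the whole proof. Section 4 shows that (A4) and (A5) cannot be omitted, and Section 5 concludes.

## 2. Mathematical Preliminary

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|x\|_P^2=\langle Px,x\rangle$, and $B(x,R)$ for a closed ball. The limiting subdifferential is denoted by $\partial F$, and $x$ is *critical* if $0\in\partial F(x)$. We need only one property of $\partial F$, which is immediate from its definition:

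$$q\le F\text{ near }z,\quad q(z)=F(z),\quad q\text{ differentiable at }z\quad\Longrightarrow\quad\nabla q(z)\in\partial F(z). \tag{2.1}$$

**Definition 2.1.** The function $F$ has the *KL property* at $\bar x\in\operatorname{dom}F$ if there are a number $\rho>0$, a neighborhood $U$ of $\bar x$ and a continuous function $\varphi:[0,\rho)\to[0,\infty)$ such that

- $\varphi(0)=0$, and $\varphi$ is differentiable with $\varphi'>0$ on $(0,\rho)$;
- $\varphi'(F(z)-F(\bar x))\,\|v\|\ge1$ whenever $z\in U$, $\;0<F(z)-F(\bar x)<\rho$ and $v\in\partial F(z)$.

This covers the usual concave $\varphi$. It also covers the convex $\varphi$ printed in [8, Definition 2.1], for which $\varphi'(t)\ge\varphi(t)/t>0$. After decreasing $\rho$, we may and do extend $\varphi$ to an increasing homeomorphism of $[0,\infty]$. In [8], $F$ is also assumed definable in an o-minimal structure. This ensures the KL property [3], and we make no other use of it.

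**Definition 2.2.** The gradient $\nabla f_1$ is *co-coercive* with a symmetric positive definite matrix $L$ if, for all $x,y\in\mathbb R^n$,

$$\|\nabla f_1(y)-\nabla f_1(x)\|_{L^{-1}}^2\le\langle\nabla f_1(y)-\nabla f_1(x),\,y-x\rangle .$$

Finite convex functions are Lipschitz on bounded sets. Hence $g$ is Lipschitz on every ball, and $F$ is proper and l.s.c.

## 3. Proposed proof

The method of [8] is the following. The gradient of $f_1$ is taken at $x^k$, as in [8, (3.4)].

> **Algorithm 1 (GPL-IRL1).** Choose $x^0$ with $F(x^0)<\infty$ and a symmetric positive definite matrix $\bar L$. For $k\ge0$, set $w^k=\nabla h(g(x^k))$ and
> $$x^{k+1}=\arg\min_y\ \langle\nabla f_1(x^k),y-x^k\rangle+f_2(y)+\langle w^k,g(y)\rangle+\tfrac12\|y-x^k\|_{\bar L}^2 .$$

Since $w^k\ge0$, the subproblem is strongly convex and has a unique solution. The two remaining assumptions are these.

- **(A4)** The smallest eigenvalue $\lambda$ of $2\bar L-L$ is positive.
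- **(A5)** $h(g(x^{k+1}))\le h(g(x^k))+\langle w^k,g(x^{k+1})-g(x^k)\rangle$ for all $k$.

Condition (A4) is the hypothesis of [8, Theorem 3.2]. Condition (A5) is the majorization asserted after Algorithm 1 in [8] and used in the proof of that theorem. It holds whenever $h$ is concave.

We begin with a lemma that does not involve the algorithm. It is an elementary form of the decrease principle [6] and of the error bound [4, Corollary 4].

**Lemma 3.1.** *Let $F$ be l.s.c. and have the KL property at $\bar x$, with $F(\bar x)=0$. Suppose that $R>0$, $B(x,R)\subset U$, $F(x)<\rho$, and $F>t\ge0$ on $B(x,R)$. Then*

$$R/2\le\varphi(F(x))-\varphi(t).$$

*Proof.* The l.s.c. function $y\mapsto\varphi(F(y))+\|y-x\|^2/(2R)$ attains its minimum $\mu$ over $B(x,R)$ at some point $z$. Since $\mu\le\varphi(F(x))$, we have $0<F(z)\le F(x)<\rho$.

Suppose that $\|z-x\|<R$. Then $q(y)=\varphi^{-1}\big(\mu-\|y-x\|^2/(2R)\big)$ lies below $F$ near $z$ and equals $F$ at $z$. By (2.1),

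$$\nabla q(z)=\frac{x-z}{R\,\varphi'(F(z))}\in\partial F(z),$$

so the KL inequality gives $\|z-x\|\ge R$, a contradiction. Hence $\|z-x\|=R$, and $\varphi(F(x))\ge\mu\ge\varphi(t)+R/2$. □

Next we prove the only fact about the algorithm that we need.

**Theorem 3.2.** *Under (A1)–(A5), there are $a,b>0$ such that (1.2) holds for all $k\ge0$.*

*Proof.* Write $x=x^k$, $s=x^{k+1}-x^k$ and

$$M(y)=f_1(x)+\langle\nabla f_1(x),y-x\rangle+f_2(y)+h(g(x))+\langle w^k,g(y)-g(x)\rangle .$$

The function $M$ is convex, and $x+s$ minimizes $M+\frac12\|\cdot-x\|_{\bar L}^2$. The optimality condition is

$$M(x+s)\le M(y)+\langle\bar Ls,\,y-x-s\rangle\qquad\text{for all }y. \tag{3.1}$$

For $t\in(0,1]$, put $u=\nabla f_1(x+ts)-\nabla f_1(x)$. By Cauchy–Schwarz and co-coercivity,

$$\langle u,s\rangle^2\le\|u\|_{L^{-1}}^2\|s\|_L^2\le t\langle u,s\rangle\|s\|_L^2,$$

so $\langle u,s\rangle\le t\|s\|_L^2$. Integrating in $t$ and adding (A5), we get $F(x+s)\le M(x+s)+\frac12\|s\|_L^2$. Together with (3.1) and (A4), this gives

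$$F(x^{k+1})+\tfrac\lambda2\|s\|^2\le M(y)+\langle\bar Ls,\,y-x\rangle\qquad\text{for all }y. \tag{3.2}$$

For $y=x$, the right side is $F(x^k)$. Hence all iterates lie in $\{F\le F(x^0)\}$, which by (A3) is contained in a closed ball $K$. Put $a=\lambda/4$. If $y\notin K$, then $F(y)>F(x^k)$, so (1.2) follows from the case $y=x$ of (3.2).

Now let $y\in K$. Let $G$ and $H$ be Lipschitz constants of $g$ on $K$ and of $\nabla h$ on the compact set $g(K)$. Along the Lipschitz curve $\gamma(t)=g(x+t(y-x))$,

$$h(g(y))-h(g(x))-\langle w^k,g(y)-g(x)\rangle=\int_0^1\langle\nabla h(\gamma(t))-\nabla h(\gamma(0)),\gamma'(t)\rangle\,dt\ge-\tfrac12HG^2\|y-x\|^2 .$$

Since $f_1$ lies above its tangents, it follows that $M(y)\le F(y)+\frac12HG^2\|y-x\|^2$. Also,

$$\langle\bar Ls,y-x\rangle\le\tfrac\lambda4\|s\|^2+\lambda^{-1}\|\bar L\|^2\|y-x\|^2 .$$

Substituting both bounds in (3.2) gives (1.2) with $b=\frac12HG^2+\lambda^{-1}\|\bar L\|^2$. □

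We can now prove [8, Theorem 3.5].

**Theorem 3.3.** *Assume (A1)–(A5), and let $\{x^k\}$ be generated by GPL-IRL1. If $F$ has the KL property at a cluster point $\bar x$ of $\{x^k\}$, then $x^k\to\bar x$, the point $\bar x$ is critical for $F$, and*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty .$$

*Proof.* Put $d_k=\|x^{k+1}-x^k\|$. By (1.2) with $y=x^k$ and lower semicontinuity, $F(x^k)$ decreases to a limit $r\ge F(\bar x)$, and $d_k\to0$. Passing to the limit in (1.2) along a subsequence with $x^k\to\bar x$, we obtain

$$F(\bar x)\le r\le F(y)+b\|y-\bar x\|^2\qquad\text{for all }y.$$

Thus $r=F(\bar x)$, and $0\in\partial F(\bar x)$ by (2.1). Subtracting a constant, we assume $F(\bar x)=0$.

Fix $\theta>0$ with $b\theta^2<a$, and $\varepsilon>0$ with $B(\bar x,2\varepsilon)\subset U$. Put $V_k=(2/\theta)\varphi(F(x^k))$, so that $V_k\to0$. Choose $N$ such that $F(x^k)<\rho$ and $\theta d_k\le\varepsilon$ for all $k\ge N$, and such that

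$$\|x^k-\bar x\|+V_k\le\varepsilon \tag{3.3}$$

holds for $k=N$.

Suppose that (3.3) holds for some $k\ge N$. If $d_k>0$, then the ball $B(x^k,\theta d_k)$ lies in $U$, and on this ball (1.2) gives

$$F\ge F(x^{k+1})+(a-b\theta^2)d_k^2>F(x^{k+1})\ge0 .$$

Lemma 3.1 therefore yields

$$d_k\le V_k-V_{k+1}, \tag{3.4}$$

which is also true if $d_k=0$. By (3.4) and the triangle inequality, (3.3) holds for $k+1$.

By induction, (3.4) holds for all $k\ge N$, so $\sum_{k\ge N}d_k\le V_N<\infty$. Hence the sequence converges, and its limit is the cluster point $\bar x$. □

Summing (3.4) also gives the estimate $\|x^k-\bar x\|\le(2/\theta)\,\varphi\big(F(x^k)-F(\bar x)\big)$ for $k\ge N$.

## 4. Examples

Conditions (A4) and (A5) are used in [8] but are not listed in the statement of its Theorem 3.5. The following examples show that each must be read into that statement. In both, $n=m=1$, $f_2=0$ and $g(x)=x$. The objective is smooth, coercive and semialgebraic, so it has the KL property everywhere, and (A1)–(A3) hold.

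**Example 4.1.** Let $f_1(x)=x^2/2$, $h=0$, $L=1$ and $\bar L=1/2$. Then (A5) holds, but $2\bar L-L=0$. The iteration is $x^{k+1}=-x^k$, which does not converge unless $x^0=0$.

**Example 4.2.** Let $f_1(x)=-x$, $h(u)=u+\sqrt{1+u^2}$ and $L=\bar L=1/4$. Then $F(x)=\sqrt{1+x^2}$ and (A4) holds. The iteration is

$$x^{k+1}=x^k-\frac{4x^k}{\sqrt{1+(x^k)^2}} .$$

Starting from $x^0=\sqrt3$, it alternates between $\sqrt3$ and $-\sqrt3$. Here $h$ is strictly convex and (A5) fails.

The logarithmic penalty in the deblurring model of [8] has a concave $h$, so (A5) is automatic there.

## 5. Conclusion

Under (A1)–(A5) and the KL property at one cluster point, convergence of GPL-IRL1 follows from inequality (1.2) and one minimization over a ball. The choice $y=x^k$ in (1.2) gives descent, and its limit along a subsequence gives convergence of the values and criticality. Its restriction to a ball around $x^k$ gives finite length. The proof of Theorem 3.3 uses the algorithm only through (1.2), so it applies to any sequence satisfying that inequality for a proper l.s.c. function with the KL property at a cluster point.
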